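# A Nearly Quadratic Dose Threshold for Exact Maximum Likelihood Fitting of Parallel-Strip Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— For a system matrix in general position, the maximum likelihood (ML) image in emission tomography either fits the data exactly or has fewer nonzero pixels than there are detectors. We locate the dose at which exact fitting becomes possible for ideal parallel-strip detectors, each view being normalized to unit total. The source is a density on a disc, bounded above and away from zero. There are $m$ views of $n$ strips, with $3\le m\le 2n$ and $n$ large. Let $I=mn$, let $\Lambda=\min(m,\log I)$, and let $N\ge I$ be the expected number of counts. If $N\le cI^2/\Lambda$, then with high probability no nonnegative image fits the data, however many pixels are used. If $N\ge CI^2\Lambda$ and the views are separated by angles at least of order $1/m$, then with high probability a strictly positive image does.**

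**For fixed $m$, a continuous source, and almost every choice of directions, we find the limiting probability of an exact fit at the critical dose $N\asymp n^2$. In the same setting, if $N\gg n^{3/2}\log n$, then with probability tending to one either an exact fit exists or every ML density puts nearly all of its mass where strip edges from three or more views nearly meet.**

## I. Introduction and Background

In [1], Byrne proves a dichotomy for the Poisson model of emission tomography [2]. Let $y$ be the counts at $I$ detectors, and suppose that the system matrix $P$ and all of its column submatrices have full rank. Then either $y=Px$ has a nonnegative solution, or the maximum likelihood (ML) solution is unique and has at most $I-1$ nonzero entries. The second alternative explains why ML images are spiky. In [1] it is associated with a low signal-to-noise ratio, and Shepp and Vanderbei [3] likewise expect uniqueness at low counts. The dichotomy itself does not say how low the counts must be.

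Mair, Rao, and Anderson [4] pose the ML problem over measures, so that no pixel grid is needed. The work closest to ours is that of Pouchol and Verdier [5], [6]. They show that optimal measures have a singular part when the data lie outside the cone of noiseless data. Their hypotheses of analyticity and (local) linear independence exclude ideal strips. In [5] they also give upper bounds, for a fixed scanner, on the probability of falling outside the cone. These depend on the distance from the mean data to the complement of the cone. To our knowledge, the dependence of the required dose on the size of a parallel-beam scanner has not been determined.

We consider $m$ views of $n$ strips, with $3\le m\le 2n$, and a source on a disc that is bounded above and away from zero. Noiseless views all have the same total, and likelihood maximization simply rescales unequal totals. We therefore call the data *consistent* if a nonnegative image reproduces them after each view has been normalized. Let $N\ge I=mn$ be the expected number of counts, and put
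$$\Lambda=\min(m,\log I).$$

We show that, for large $n$, the data are inconsistent with high probability up to a dose of order $I^2/\Lambda$, for all directions and all choices of pixels (Theorem 1). For well-separated directions they are consistent with high probability beyond a dose of order $I^2\Lambda$ (Theorem 2). For the slight generic perturbations of $P$ contemplated in [1], the sparse alternative thus extends far past low counts. Up to a logarithm, it lasts until *the mean count at each detector is as large as the number of detectors*.

For fixed $m$, a continuous source, and almost all directions, we find the limiting probability of consistency when $N/n^2$ converges to a positive limit (Theorem 3). Under the same assumptions, and for $N\gg n^{3/2}\log n$, we prove a dichotomy for the unperturbed strips, which do not have the full-rank property. In the inconsistent case the mass of every ML density collects near the points where edges from at least three views nearly meet (Theorem 4). That set is determined by the scanner alone.

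Our starting point is the classical moment conditions of Helgason and Ludwig [7], [8]. The simplest nontrivial one says that the centroids of all views are projections of a single point. Binned data need only obey it approximately, since an image can shift a recorded centroid by placing its mass near one side of each strip. The shift is at most half a strip width, and an inconsistent data set drives the ML image to use all of it.

## II. The Reconstruction Problem for Parallel Strips

Let $\Omega$ be the open unit disc and $\theta_1,\dots,\theta_m$ pairwise nonparallel unit vectors, with $3\le m\le 2n$. Let $\theta_k^\perp$ be a unit vector perpendicular to $\theta_k$. Put $h=2/n$, $t_b=-1+bh$, and $c_b=t_b-h/2$. Detector $(k,b)$ sees the strip
$$\Omega_{k,b}=\{z\in\Omega: t_{b-1}\le z\cdot\theta_k<t_b\},\qquad 1\le b\le n.$$
The chords $z\cdot\theta_k=t_b$, $0<b<n$, are the *edges*. They divide $\Omega$ into at most $I^2$ *cells*. We ignore sets of area zero.

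Define $(Au)_{k,b}=\int_{\Omega_{k,b}}u$. For $f\in\mathbb R^I$, let $A^*f=\sum f_{k,b}1_{\Omega_{k,b}}$ be the backprojection. If $A^*f=0$, then crossing one edge at a time shows that $f$ is constant on each view, with constants summing to zero. Hence the range of $A$ is the space $V$ of vectors with equal view totals, of dimension $I-m+1$.

A choice of pixels is a finite family of probability densities $u_j$ on $\Omega$, and its matrix $P$ has columns $Au_j/m$. Averaging over cells does not change $Au$. The cells, used as pixels, therefore generate the whole cone $\{Au:u\ge0\}$, which is closed.

The source is a probability density $\rho$ with $1/B\le\rho\le B$. Put $\mu=A\rho$. The counts $y_{k,b}$ are independent Poisson variables with means $N\mu_{k,b}/m$, where $N\ge I$. Let
$$N_k=\sum_b y_{k,b},\qquad y_+=\sum_kN_k,\qquad \hat y_{k,b}=y_{k,b}/N_k,\qquad \sigma=\sqrt{m/N}.$$
By Chernoff's bound, outside an event of probability at most $4ne^{-n/8}$,
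$$\sigma^2/2\le 1/N_k\le2\sigma^2\quad\text{for all }k.\tag{1}$$
Throughout the proofs we condition on totals satisfying (1). The views $\hat y_k$ are then independent histograms of $N_k$ independent samples from $\rho$.

Write $\mathrm{KL}(a,b)=\sum [a_i\log(a_i/b_i)+b_i-a_i]$. For a probability density $u$ and an intensity $t>0$,
$$\mathrm{KL}(y,tAu/m)=\sum_kN_k\,\mathrm{KL}(\hat y_k,(Au)_k)+\sum_k\mathrm{KL}(N_k,t/m).\tag{2}$$
The ML images are thus $y_+u$, where $u$ minimizes the first sum over all probability densities. We call such a $u$ an *ML density*. An *exact fit* is a density with $Au=\hat y$, and the data are *consistent* if one exists. In that case the ML densities are precisely the exact fits.

For an ML density $u$, put
$$w=Au,\qquad\lambda_k=N_k/y_+,\qquad f_{k,b}=\lambda_k(1-\hat y_{k,b}/w_{k,b}),\tag{3}$$
with $0/0=0$. The Kuhn–Tucker conditions are
$$A^*f\ge0,\qquad A^*f=0\ \text{ where }u>0.\tag{4}$$
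Since $\sum_bw_{k,b}f_{k,b}=0$, the vector $f$ can be constant on each view only if $f=0$, that is, only if $w=\hat y$.

Call a nonnegative matrix *balanced* if each column sums to $1/m$ over each view. Call it *generic* if, in addition, every set of at most $I-m+1$ columns is linearly independent. The generic matrices are dense among the balanced ones. The following is [1, Proposition 1], with the same proof, adjusted for the relations among view totals.

*Proposition 1:* Let $P$ be generic, let all $N_k>0$, and let $\mathrm{KL}(y,Px)$ be finite for some $x\ge0$. Then either $mPx=\hat y$ has a nonnegative solution, or all ML solutions vanish outside one set of at most $I-m$ pixels.

*Proof:* For an ML solution $x$, define $f$ by (3) with $w=mPx/y_+$. By strict convexity in the coordinates where $y$ is positive, $f$ does not depend on the solution chosen. It is orthogonal to every column used by any solution. If there are $I-m+1$ such columns, they span $V$. Then $f$ is constant on each view, and $w=\hat y$. ∎

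Below, $c$ and $C$ denote positive constants that may change from line to line.

## III. A Lower Bound on the Dose

Let $X_k(z)=c_b$ for $z\in\Omega_{k,b}$. This is the position recorded in view $k$ for an emission at $z$. Write
$$X_k(z)=z\cdot\theta_k+hs_k(z),\qquad |s_k|\le1/2,\tag{5}$$
and let $X=(X_k)$ and $s=(s_k)$. The error in the centroid of view $k$ is
$$g_k=\sum_bc_b(\hat y_{k,b}-\mu_{k,b}).$$
Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $\{v:\sum v_k\theta_k=0\}$, and put $a=\Pi g$.

*Lemma 1:* Every exact fit $u$ satisfies $|a|^2=h\int(a\cdot s)(u-\rho)$.

*Proof:* We have $|a|^2=a\cdot g=\int(a\cdot X)(u-\rho)$, and $a\cdot X=h\,a\cdot s$ by (5). ∎

*Lemma 2:* Given $\varepsilon>0$, there are $c$ and $n_0$, depending only on $\varepsilon$ and $B$, such that $|a|^2\ge cm\sigma^2$ with probability at least $1-\varepsilon$ when $n\ge n_0$.

*Proof:* Choose $\lfloor m/3\rfloor$ disjoint triples of views. Each triple supports a unit vector $v$ in the range of $\Pi$, and these vectors are orthonormal.

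Fix one of them, and take $k$ with $|v_k|\ge1/\sqrt3$. Under $\rho$, the variable $X_k$ is bounded by one, and for $n\ge4$ its variance is bounded below in terms of $B$. Condition on the other views and apply the Berry–Esseen theorem to $g_k$. This gives
$$\Pr(|v\cdot g|\le t\sigma)\le C(t+\sigma),\qquad t>0.$$
By Markov's inequality, with probability at least $1-2C(t+\sigma)$, at least half of the vectors satisfy $|v\cdot a|=|v\cdot g|>t\sigma$. Then $|a|^2\ge mt^2\sigma^2/10$. Take $t$ small and recall that $\sigma^2\le1/n$. ∎

*Lemma 3:* With probability at least $1-2/I$, we have $\|a\cdot s\|_\infty\le\sigma\sqrt{3m\log I}$.

*Proof:* We have $a\cdot s=g\cdot\Pi s$. The vector $\Pi s=\Pi X/h$ is constant on each cell, and $|\Pi s|^2\le m/4$. On a given cell, Hoeffding's inequality and (1) give
$$\Pr(|g\cdot\Pi s|>t)\le2\exp\bigl(-t^2/(m\sigma^2)\bigr).$$
Sum over the at most $I^2$ cells. ∎

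By Lemma 1, $\|u-\rho\|_1\ge|a|^2/(h\|a\cdot s\|_\infty)$. Since $n\sigma\sqrt m=I/\sqrt N$, Lemmas 2 and 3 bound this below by $cI/\sqrt{N\log I}$. Using $\|a\cdot s\|_\infty\le|a|\sqrt m/2$ in place of Lemma 3 gives $cI/\sqrt{Nm}$. Two probability densities are at $L^1$ distance at most two, so we have proved the following.

*Theorem 1:* For each $\varepsilon>0$ there are $c$ and $n_0$, depending only on $\varepsilon$ and $B$, with the following property. Let $n\ge n_0$, $3\le m\le2n$, and $N\ge I$. Then, with probability at least $1-\varepsilon$, every exact fit satisfies
$$\|u-\rho\|_1\ge \frac{cI}{\sqrt{N\Lambda}}.\tag{6}$$
In particular, if $N<c^2I^2/(4\Lambda)$, the data are inconsistent with probability at least $1-\varepsilon$.

## IV. Constructing an Exact Fit

Let $\beta_{kl}\in(0,\pi/2]$ be the angle between the lines spanned by $\theta_k$ and $\theta_l$. In this section we assume that, for some $\gamma\in(0,1]$,
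$$\beta_{kl}\ge\gamma/m\qquad(k\ne l).\tag{7}$$
Equally spaced views qualify. Constants may depend on $B$ and $\gamma$.

For an edge $e=(k,b)$, let $H_e=\{z\in\Omega:z\cdot\theta_k\ge t_b\}$ and
$$D_e=\sum_{b'>b}(\hat y_{k,b'}-\mu_{k,b'}).$$
If $\int\delta=0$ and $\int_{H_e}\delta=D_e$ for all $e$, then $A(\rho+\delta)=\hat y$. We build $\delta$ from functions that each carry unit mass across one edge and are nearly invisible in the other views.

The half-length of $e$ is $L_e=(1-t_b^2)^{1/2}\ge\sqrt h$. Put $\ell_e=\kappa\min(h,L_e/m)$, where $\kappa\le\gamma/8$ will be fixed shortly. Let $\psi(t)=12t-20t^3$ on $[-1,1]$ and $\psi=0$ elsewhere. Then $\int_0^1\psi=1$, and $\psi$ is orthogonal to $1$, $t$, and $t^2$. Fix a smooth $\chi$ supported in $[-1/2,1/2]$ with integral one, and define
$$\psi_e(z)=\frac1{\ell_eL_e}\,\psi\!\left(\frac{z\cdot\theta_k-t_b}{\ell_e}\right)\chi\!\left(\frac{z\cdot\theta_k^\perp}{L_e}\right).$$
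It vanishes outside the rectangle $R_e$ given by $|z\cdot\theta_k-t_b|\le\ell_e$ and $|z\cdot\theta_k^\perp|\le L_e/2$. Since $\ell_e\le L_e^2/8$,
$$L_e^2/2\le1-|z|^2\le5L_e^2/4\qquad(z\in R_e).\tag{8}$$
In particular, $R_e\subset\Omega$.

Write the matrix $M_{e'e}=\int_{H_{e'}}\psi_e$ as $M=\mathrm{Id}+E$. Then $E_{e'e}=0$ when $e$ and $e'$ belong to the same view. Put $\omega_{kl}=\kappa/(m\sin\beta_{kl})\le1$.

*Lemma 4:* Let $e'$ belong to view $l\ne k$, and let $\nu\in\{1,3/2\}$. With $C$ independent of $\kappa$,
$$\sum_{e\text{ in view }k}|E_{e'e}|L_e^\nu\le C\omega_{kl}^2L_{e'}^\nu.$$

*Proof:* Write $\beta=\beta_{kl}$, and use coordinates $z\cdot\theta_k=t_b+\ell_et$ and $z\cdot\theta_k^\perp=L_ev$. The boundary line of $H_{e'}$ has the form $v=v_0\pm t(\ell_e/L_e)\cot\beta$. Integrating $\chi(v)$ over one side of this line gives a function of $t$ with third derivative at most $C(\ell_e/(L_e\sin\beta))^3$ in absolute value. Taylor's formula and the vanishing moments of $\psi$ give
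$$|E_{e'e}|\le C\left(\frac{\ell_e}{L_e\sin\beta}\right)^3\le C\omega_{kl}^2\min\left(1,\frac h{L_e\sin\beta}\right).\tag{9}$$

Also, $E_{e'e}=0$ unless $e'$ meets $R_e$. If it does so at $z$, then $L_{e'}^2\ge1-|z|^2\ge L_e^2/2$. It therefore suffices to bound the sum of the minima in (9) over these $e$.

Let $U$ be the closure of $\{z\cdot\theta_k:z\in e'\}$. Its endpoints are $\cos(\varphi+\beta)$ and $\cos(\varphi-\beta)$ for some $\varphi$. Since $\arccos\circ\cos$ is 1-Lipschitz,
$$\int_U(1-t^2)^{-1/2}dt\le2\beta.$$
For each contributing $e$, the interior of $[t_b-h/2,t_b+h/2]$ meets $U$. All but at most two of these intervals lie in $U$. By convexity, the integral of $(1-t^2)^{-1/2}$ over such an interval is at least $h/L_e$. The sum of the minima is thus at most $2+2\beta/\sin\beta\le2+\pi$. ∎

For vectors indexed by edges we use the following norm and its dual:
$$\|d\|_{(\nu)}^2=\sum_k\max_b\frac{d_{k,b}^2}{L_{k,b}^{2\nu}},\qquad \|v\|_{(\nu)*}^2=\sum_k\Bigl(\sum_b|v_{k,b}|L_{k,b}^\nu\Bigr)^2.$$
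By (7), $\sum_{k\ne l}\omega_{kl}^2\le C(\kappa/\gamma)^2\sum_{j\ge1}j^{-2}$. Fix $\kappa$ so small that the symmetric matrix of the bounds $C\omega_{kl}^2$ in Lemma 4, with zero diagonal, has row sums at most $1/2$. Its Euclidean operator norm is then at most $1/2$. Consequently $\|E\|\le1/2$ and $\|M^{-1}\|\le2$ in both norms $\|\cdot\|_{(\nu)}$.

Let $\delta$ be obtained by averaging $\sum_e(M^{-1}D)_e\psi_e$ over each cell. Then $A(\rho+\delta)=\hat y$, and it remains to show that $\delta$ is small.

*Lemma 5:* On each cell $\delta=v\cdot D$, where $v$ is nonrandom and $\|v\|_{(3/2)*}^2\le Cmn^2$. If $m\le\log I$, then also $\|v\|_{(1)*}^2\le Cmn^2$.

*Proof:* By convexity and the bound on $M^{-1}$, it suffices to prove these estimates for the vector $(\psi_e(z))_e$ at each $z$. The point $z$ lies in at most one rectangle from each view. That rectangle contributes to the squared dual norm at most
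$$CL_e^{2\nu-2}/\ell_e^2\le CL_e^{2\nu-2}(n^2+m^2/L_e^2).$$
For $\nu=1$ and $m\le\log I$ this is at most $C(n^2+m^2n)\le Cn^2$, which proves the second claim.

For $\nu=3/2$, let $L=(1-|z|^2)^{1/2}$. If $z\in R_e$, then (8) shows that $L_e$ is comparable to $L$, that $L\ge n^{-1/2}$, and that $|z\cdot\theta_k^\perp|\le L$. The last inequality holds for at most $C(1+mL)$ views. This follows from (7) if $|z|\ge1/2$, and from $L>1/2$ otherwise. The squared norm is therefore at most
$$C(1+mL)(Ln^2+m^2/L)\le C(mn^2+m^2\sqrt n+m^3)\le Cmn^2.\qquad∎$$

The smaller of the two pieces into which $e$ cuts $\Omega$ has area at most $2L_e^3$. Hence the indicator of $H_e$ has variance at most $CL_e^3$ under $\rho$.

*The Case of $m>\log I$:* Fix a cell and put $\alpha_k=\sum_b|v_{k,b}|L_{k,b}^{3/2}$, so that $\sum\alpha_k^2\le Cmn^2$. The variable $v\cdot D$ is a sum of independent centered terms, one for each detected emission. An emission $Z$ in view $k$ contributes
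$$N_k^{-1}\sum_bv_{k,b}\Bigl(1_{H_{k,b}}(Z)-\int_{H_{k,b}}\rho\Bigr).$$
This term has standard deviation at most $C\alpha_k/N_k$, and absolute value at most $h^{-3/4}\alpha_k/N_k\le CI^2/N$. The total variance is at most $C\sigma^2mn^2=CI^2/N$. Bernstein's inequality gives
$$\Pr(|v\cdot D|>t)\le2\exp(-cNt^2/I^2),\qquad0<t\le1.$$
Summing over cells, we get $\|\delta\|_\infty\le CI\sqrt{(\log I)/N}$ with probability at least $1-2/I$, provided that this bound is at most one.

*The Case of $m\le\log I$:* For fixed $k$, the sequence $D_{k,b}/\int_{H_{k,b}}\rho$ is a martingale in $b$, since each count of samples in $H_{k,b}$ is a binomial thinning of the preceding one. The denominators are bounded below when $t_b\le0$. Doob's inequality gives, for $j\ge0$,
$$\mathbb E\max\{D_{k,b}^2:t_b\le0,\ L_{k,b}\le2^{-j}\}\le C\sigma^28^{-j}.$$
The same holds for $t_b\ge0$, by reversing the axis. Multiplying by $4^{j+1}$ and summing over $j$ and $k$, we obtain $\mathbb E\|D\|_{(1)}^2\le Cm\sigma^2$. By Lemma 5 and Markov's inequality, $\|\delta\|_\infty\le CI\sqrt{m/(\varepsilon N)}$ with probability at least $1-\varepsilon$.

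The two cases together give the following.

*Theorem 2:* Assume (7) and $3\le m\le2n$. For each $\varepsilon>0$ there are $C_1$, $C_2$, and $n_0$, depending only on $\varepsilon$, $B$, and $\gamma$, with the following property. If $n\ge n_0$ and $N\ge C_1I^2\Lambda$, then with probability at least $1-\varepsilon$ there is an exact fit $u\ge1/(2B)$ such that
$$\|u-\rho\|_\infty\le C_2I\sqrt{\Lambda/N}.\tag{10}$$

By (6) and (10), in this range the most accurate ML density has error $I/\sqrt N$, up to a factor of order $\sqrt\Lambda$, in every $L^p$ norm. We can also now say when the sparse alternative of Proposition 1 occurs.

*Corollary 1:* Hold the law of $y$ fixed, and let $P$ tend to a strip matrix $P_0$ through generic matrices.

1) In the inconsistent range of Theorem 1, for any choice of pixels, the lower limit of the probability that every ML solution has at most $I-m$ nonzero entries is at least $1-\varepsilon$.

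2) In the range of Theorem 2, with the cells as pixels, the lower limit of the probability that some ML solution has no zero entry is at least $1-\varepsilon$.

*Proof:* Here ML solutions are understood to have positive likelihood. By Fatou's lemma, it suffices to consider a fixed $y$. If $y$ is inconsistent, then $\hat y$ lies outside the convex hull of the columns of $mP_0$. This remains true for nearby $P$, and Proposition 1 applies.

For 2), averaging the fit of Theorem 2 over cells gives a positive solution of $mP_0x=\hat y$. Since $P_0$ maps onto $V$ and balanced matrices map into $V$, a positive solution persists for nearby $P$. ∎

## V. The Limit Law for a Fixed Number of Views

From now on $m$, the directions, and $\rho$ are fixed, constants may depend on them, and $n\to\infty$. We assume that $\rho$ is continuous on $\Omega$, and that the directions satisfy the following condition, as almost all choices do.

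*Condition G:* For each $k$, the $m-1$ numbers $\theta_l\cdot\theta_k^\perp$, $l\ne k$, are linearly independent over the rationals.

Let $\mathcal N$ be the space of $m$-tuples $p=(p_k)$ of polynomials of degree at most $m-2$ such that $\sum_kp_k(z\cdot\theta_k)\equiv0$. These tuples express the moment conditions. In integrals over $\Omega$, $p_k$ and $p_k'$ are evaluated at $z\cdot\theta_k$. Put
$$\|p'\|=\max_k\max_{[-1,1]}|p_k'|,\qquad S_p=\sum_kp_k's_k,\qquad W(p)=\frac12\sum_k\int|p_k'|\rho.$$

Let $\mathcal N_0$ consist of the tuples with all $p_k(0)=0$. On this space $W(p)$ and $\|p'\|$ are equivalent norms. For $j\le m-2$, the powers $(z\cdot\theta_k)^j$ span a space of dimension $j+1$, so
$$\dim\mathcal N_0=\sum_{j=1}^{m-2}(m-j-1)=(m-1)(m-2)/2.$$

Taylor's formula and (5) give the first relation below. The second holds because $s_k$ is a bounded function of $z\cdot\theta_k$ with period $h$ and mean zero. Both are uniform in $p\in\mathcal N$:
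$$\frac1h\sum_kp_k(X_k)=S_p+O(h\|p'\|),\qquad\int S_p\rho=o(1)\|p'\|.\tag{11}$$

We need to show that the moment conditions are asymptotically the only obstruction to an exact fit. The next lemma is a closed-range estimate of the kind due to Petersen, Smith, and Solmon [9]. We include a proof of the form we use.

*Lemma 6:* Let $f_k$ be bounded measurable functions and $F(z)=\sum f_k(z\cdot\theta_k)$. There is $q\in\mathcal N$ with
$$\sum_k\int_\Omega|(f_k-q_k)(z\cdot\theta_k)|\,dz\le C\|F\|_1.$$

*Proof:* Choose $r_0<1$ so that the sets $\{z\in\Omega:|z\cdot\theta_k|>r_0\}$ are pairwise disjoint. Fix $k$. For $l\ne k$, choose $v_l\perp\theta_l$ with $v_l\cdot\theta_k=1$. Applying to $F$ the differences with steps $\xi v_l$ removes every term but the $k$th, and leaves $\Delta_\xi^{m-1}f_k$.

For $|t_0|\le r_0$, integrate this identity over a small square centered at $t_0\theta_k$. We obtain an interval $U$ about $t_0$, of fixed length, with
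$$\int_U|\Delta_\xi^{m-1}f_k|\le C\|F\|_1\qquad(0<\xi\le|U|).$$
Whitney's theorem [10, Ch. 6] bounds the $L^1(U)$ distance from $f_k$ to the polynomials of degree at most $m-2$ by a constant times the supremum of these integrals.

Cover $[-r_0,r_0]$ by finitely many overlapping intervals $U$. By equivalence of norms, the polynomials for neighboring intervals differ by at most $C\|F\|_1$. Hence one polynomial $q_k$ is within $C\|F\|_1$ of $f_k$ in $L^1[-r_0,r_0]$.

The sum $\sum q_k(z\cdot\theta_k)$ now has $L^1$ norm at most $C\|F\|_1$ on $|z|<r_0$. By finite dimensionality, a change of size $C\|F\|_1$ puts $q$ in $\mathcal N$. Finally, on the set $|z\cdot\theta_k|>r_0$ we have $f_k-q_k=F-\sum_{l\ne k}(f_l-q_l)$, and the argument of each $f_l-q_l$ lies in $[-r_0,r_0]$. ∎

Next we use a Riesz product to move the source toward the strip edges in all views at once, while hardly changing its data.

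*Lemma 7:* For $p\in\mathcal N$ and $\varepsilon>0$ there are uniformly bounded functions $v_n\ge0$ such that
$$\max_{k,b}\left|\frac{(Av_n)_{k,b}}{\mu_{k,b}}-1\right|\to0,\qquad\lim\int S_pv_n\le-W(p)+\varepsilon.$$

*Proof:* Let $K$ be a nonnegative trigonometric polynomial of period one and mean one, with $\kappa_1=\int_{-1/2}^{1/2}tK(t)\,dt$ close to $1/2$. A shifted Fejér kernel will do. Choose continuous functions $a_k^\pm\ge0$, compactly supported in $\Omega$ and with $a_k^++a_k^-\le1$, that approximate in $L^1$ the indicators of $\{\pm p_k'>0\}$. Set
$$v_n=\rho\prod_k\bigl[1+a_k^+(K(-s_k)-1)+a_k^-(K(s_k)-1)\bigr].$$
Then $v_n-\rho$ is a finite sum of terms $\Phi(z)\exp(2\pi i\sum_lj_ls_l(z))$. In each term $j$ is a nonzero integer vector, and $\Phi$ is continuous, compactly supported in $\Omega$, and independent of $n$. Note that $s_l(z)\equiv1/2-(z\cdot\theta_l+1)/h$ modulo one.

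Fix $k$, and suppose that $j_l\ne0$ for some $l\ne k$. By Condition G, the exponential has a nonzero frequency of order $1/h$ along lines parallel to $\theta_k^\perp$. Shifting by half a period and using the uniform continuity of $\Phi$, we see that the integrals along these lines tend to zero uniformly.

If only $j_k$ is nonzero, the exponential has mean zero across each strip of view $k$. In both cases the integral of the term over $\Omega_{k,b}$ is $o(h)$, uniformly in $b$. Strips meeting the support of $\Phi$ have $\mu_{k,b}\ge ch$, and the first assertion follows.

The factor $p_k's_k$ is constant along the lines just considered. Terms of the first kind therefore contribute $o(1)$ to $\int p_k's_kv_n$. Averaging the remaining terms over a period gives
$$\int S_pv_n\to-\kappa_1\sum_k\int p_k'(a_k^+-a_k^-)\rho.$$
This limit can be made as close to $-W(p)$ as we wish. ∎

*Lemma 8:* Let $n$ be large, and let $f\in\mathbb R^I$ satisfy $A^*f\ge0$ and $\langle f,\mu\rangle=1$. Then
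$$f_{k,b}=p_k(c_b)/h+r_{k,b}\tag{12}$$
for some $p\in\mathcal N$ and $r\in\mathbb R^I$ such that, uniformly in $f$,
$$\|p'\|\le C,\qquad\langle|r|,\mu\rangle\le C,\qquad\langle r,\mu\rangle=1+o(1),\qquad W(p)\le1+o(1).$$

*Proof:* Regard each $f_k$ as a step function. Since $\|A^*f\|_1\le B$, Lemma 6 provides $q\in\mathcal N$ at bounded distance from $f$. Because $f_k$ is constant on $[t_{b-1},t_b)$,
$$\int_{t_{b-1}}^{t_b}|f_k-q_k|\ge h^2|q_k'(c_b)|/4-Ch^3\|q'\|.$$
Sum over $k$ and over the intervals contained in $[-1/2,1/2]$. For large $n$, equivalence of norms gives $h\|q'\|\le C$.

Put $p=hq$ and define $r$ by (12). On $\Omega_{k,b}$ we have $|r_{k,b}|\le|f_k-q_k|+h\|q'\|$, which gives the second bound. By (11),
$$A^*f=S_p+A^*r+O(h).\tag{13}$$
Integrating against $\rho$ gives the third assertion.

Suppose that the last assertion fails. Then along a subsequence the derivatives $p'$ converge to those of some $\bar p\in\mathcal N_0$ with $W(\bar p)\ge1+2\varepsilon$, for some $\varepsilon>0$. Take $v_n$ from Lemma 7 for $\bar p$. By (13),
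$$0\le\int(A^*f)v_n=\int S_{\bar p}v_n+\langle r,Av_n\rangle+o(1)\le-W(\bar p)+\varepsilon+1+o(1),$$
a contradiction. ∎

Now define
$$\eta=\max_{k,b}\left|\frac{\hat y_{k,b}}{\mu_{k,b}}-1\right|,\qquad G_n(p)=\sum_{k,b}p_k(c_b)(\hat y_{k,b}-\mu_{k,b}),\qquad T_n=\max_{0\ne p\in\mathcal N_0}\frac{G_n(p)}{hW(p)}.$$
Adding constants to the $p_k$ changes neither $G_n$ nor $W$.

*a) The Consistent Case:* If $u$ is an exact fit, then (11) and $Au=\hat y$ give
$$\frac{G_n(p)}h=\int S_pu+o(1)\|p'\|\le\frac12\sum_k\int|p_k'|u+o(1)\|p'\|\le W(p)+(C\eta+o(1))\|p'\|.$$
Hence $T_n\le1+C\eta+o(1)$.

*b) The Inconsistent Case:* Separating $\hat y$ from the cone gives $f$ with $A^*f\ge0$ and $\langle f,\hat y\rangle<0$. Since $\hat y\in V$, we have $A^*f\ne0$, and we may normalize so that $\langle f,\mu\rangle=1$. By Lemma 8,
$$0>\langle f,\hat y\rangle=1+G_n(p)/h+\langle r,\hat y-\mu\rangle\ge1-(1+o(1))T_n-C\eta.$$
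Hence $T_n\ge1-C\eta-o(1)$.

Every $\mu_{k,b}$ is at least $ch^{3/2}$. By Chernoff's bound, $\eta\to0$ in probability whenever
$$N/(n^{3/2}\log n)\to\infty.\tag{14}$$
By the central limit theorem, $G_n/\sigma$ converges in law to the centered Gaussian linear functional $G$ on $\mathcal N_0$ with
$$\mathbb E\,G(p)^2=\sum_k\operatorname{Var}p_k(Z\cdot\theta_k),\qquad Z\sim\rho.\tag{15}$$
Thus $hT_n/\sigma$ converges in law to $\max_{p\ne0}G(p)/W(p)$. This limit is a norm of a nondegenerate Gaussian vector. It has no atoms, and its support is $[0,\infty)$. Since $h/\sigma=2\sqrt{N/(mn^2)}$, cases a) and b) yield the limit law.

*Theorem 3:* Fix $m\ge3$, directions satisfying Condition G, and a continuous $\rho$ with $1/B\le\rho\le B$. Suppose that (14) holds and that $N/(mn^2)\to\tau\in[0,\infty]$. Then, with $G$ as in (15),
$$\Pr(\text{the data are consistent})\to\Pr\Bigl(G(p)\le\sqrt\tau\sum_k\int|p_k'|\rho\ \text{ for all }0\ne p\in\mathcal N_0\Bigr).\tag{16}$$
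The limit is zero for $\tau=0$, one for $\tau=\infty$, and strictly between them otherwise.

For example, take three views and a uniform source, and let $a\ne0$ satisfy $\sum a_k\theta_k=0$. Then $\mathcal N_0$ is spanned by $p_k(t)=a_kt$, and $\operatorname{Var}(Z\cdot\theta_k)=1/4$. The limit in (16) is
$$\operatorname{erf}\left(\sqrt{2\tau}\;\frac{|a_1|+|a_2|+|a_3|}{(a_1^2+a_2^2+a_3^2)^{1/2}}\right).$$

## VI. Locating the Mass in the Inconsistent Case

For $0<\varepsilon<1/2$, let
$$\Gamma_\varepsilon=\{z\in\Omega:|s_k(z)|\ge1/2-\varepsilon\text{ for at least three }k\}.$$
These are the points within $\varepsilon h$ of a strip boundary in at least three views. Condition G implies that $\sum j_k\theta_k\ne0$ for every nonzero integer vector $j$. By Weyl's criterion, the $s_k$ are therefore asymptotically independent and uniform, and
$$\limsup_{n\to\infty}\operatorname{area}(\Gamma_\varepsilon)\le\pi\binom m3(2\varepsilon)^3.\tag{17}$$

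*Lemma 9:* Let $n$ be large and $\eta$ small, and suppose that the data are inconsistent. Every ML density $u$ satisfies $\|Au-\mu\|_1\le C\eta$, and there is $p\in\mathcal N$ with $\|p'\|\ge1/m$ and
$$\int\sum_k|p_k'|\,(1/2-|s_k|)\,u\le C\eta+o(1).\tag{18}$$
The error term is uniform in $u$ and in data satisfying (1).

*Proof:* Use the notation (3). By (1), $\lambda_k\ge1/(4m)$. Comparing $u$ with $\rho$ in (2),
$$\sum_k\lambda_k\mathrm{KL}(\hat y_k,w_k)\le\sum_k\lambda_k\mathrm{KL}(\hat y_k,\mu_k)\le\eta^2.$$
Pinsker's inequality gives $\|w-\hat y\|_1\le C\eta$, and hence $\|w-\mu\|_1\le C\eta$.

By inconsistency and (4), $\alpha=\langle f,\mu\rangle>0$. Wherever $f$ is positive it is at most $(w-\hat y)/\hat y$, so $\langle f^+,\mu\rangle\le C\eta$. It follows that $\alpha\le\langle|f|,\mu\rangle\le C\eta$.

Apply Lemma 8 to $f/\alpha$, and put $q=\alpha p/h$, so that
$$f_{k,b}=q_k(c_b)+\alpha r_{k,b}.$$
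Then $\sum\mu_{k,b}|q_k(c_b)|\le C\eta$. By equivalence of norms, $|q_k|\le C\eta$ on $[-1,1]$.

We have only a weighted $\ell^1$ bound on $r$, so the estimate for $\|w-\mu\|_1$ does not control $\langle r,w\rangle$. Instead we compare
$$w_{k,b}=\frac{\hat y_{k,b}}{1-f_{k,b}/\lambda_k}\qquad\text{with}\qquad\tilde w_{k,b}=\frac{\hat y_{k,b}}{1-q_k(c_b)/\lambda_k}.$$
Both denominators are positive, so $w-\tilde w$ has the sign of $r$ in every coordinate. Also $|\tilde w-\mu|\le C\eta\mu$ in every coordinate. Therefore
$$\langle r,w\rangle\ge\langle r,\tilde w\rangle\ge1-C\eta-o(1).$$

By (4) and (13), $0=\int S_pu+\langle r,w\rangle+O(h)$. Combining these facts with $\|w-\mu\|_1\le C\eta$, we obtain
$$1-C\eta-o(1)\le\sum_k\int|p_k'||s_k|u\le\frac12\sum_k\int|p_k'|u\le W(p)+C(\eta+h).$$
Since $W(p)\le1+o(1)$, this proves (18). It also gives $W(p)\ge1/2$, whence $\|p'\|\ge1/m$. ∎

Differentiating the identity that defines $\mathcal N$ gives $\sum_kp_k'(z\cdot\theta_k)\theta_k=0$. At a given $z$, order the numbers $|p_k'(z\cdot\theta_k)|$ by size, and let $l$ be the index of the second largest. Taking the scalar product with $\theta_l^\perp$ shows that the third largest is at least $c$ times the largest.

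Relabel so that $\max|p_1'|\ge1/m$. Outside $\Gamma_\varepsilon$, at least one of the three leading indices has $1/2-|s_k|>\varepsilon$. The sum in (18) is therefore at least $c\varepsilon|p_1'|$ there.

It remains to control the set where $p_1'$ is small. The Remez inequality [11] implies that a polynomial $Q$ of degree at most $m$ satisfies
$$\max_{[-1,1]}|Q|\le(8/|U|)^m\sup_U|Q|$$
for every $U\subset[-1,1]$ of positive measure. Thus $\{t\in[-1,1]:|p_1'(t)|<\zeta\}$ consists of at most $m$ intervals, of total length at most $C\zeta^{1/m}$. Since $\|Au-\mu\|_1\le C\eta$, the corresponding part of $\Omega$ has $u$-mass at most $C(\zeta^{1/m}+h+\eta)$. By (18),
$$\int_{\Omega\setminus\Gamma_\varepsilon}u\le C(\zeta^{1/m}+h+\eta)+\frac{C\eta+o(1)}{\varepsilon\zeta}.$$
Choose $\zeta$ small and then let $n\to\infty$. Under (14), the right-hand side is less than $\varepsilon$ with probability tending to one. This proves the first assertion of the next theorem. Part 1) then follows from Theorem 1 and (17), and part 2) from Theorem 2.

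*Theorem 4:* Fix $m\ge3$, directions satisfying Condition G, and a continuous $\rho$ with $1/B\le\rho\le B$. Assume (14), and let $0<\varepsilon<1/2$. With probability tending to one, either the data are consistent, or every ML density has mass at least $1-\varepsilon$ in $\Gamma_\varepsilon$. Moreover, with infima taken over all ML densities:

1) if $N/n^2\to0$, then $\inf\|u-\rho\|_1\to2$ in probability;

2) if $N/n^2\to\infty$, then $\inf\|u-\rho\|_\infty\to0$ in probability.

Some condition on the directions is needed for concentration on $\Gamma_\varepsilon$. Take three views $60^\circ$ apart, with $n$ even, and let $N=o(n^2)$ satisfy (14). By Theorem 1, the data are inconsistent with probability tending to one. The edges form a triangular lattice, and each complete triangle has a fraction $O(\varepsilon^2)$ of its area in $\Gamma_\varepsilon$.

Choose an ML density $u$ that is constant on cells. We still have $\|Au-\mu\|_1\le C\eta$, and $\sum_k(z\cdot\theta_k)^2=3|z|^2/2$. Hence $\int|z|^2u\to\int|z|^2\rho<1$ in probability. A fixed positive fraction of the mass therefore stays away from the boundary circle, in complete triangles, and concentration fails for small $\varepsilon$.

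## VII. Summary and Conclusions

For parallel strips with $3\le m\le2n$ well-separated views, and a source bounded above and away from zero, the normalized data become consistent at a dose between constant multiples of $I^2/\Lambda$ and $I^2\Lambda$. No choice of pixels lowers the first bound. For slight generic perturbations of the strip matrix, these bounds give the range of doses over which the sparse alternative of [1] is forced.

When $m$ is fixed, both bounds have order $n^2$. For a continuous source and directions satisfying Condition G, the transition follows the law (16). Under (14), inconsistent data then drive the ML mass, with high probability, to the near-intersections of strip edges.

When $m$ grows, the two bounds differ by a factor of order $\Lambda^2\le\log^2I$, and we have not closed this gap. Nor have we proved a counterpart of Theorem 4 for growing $m$. Attenuation, scatter, and detector blur of a fixed size lie outside the model treated here.
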